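# On Size-Independent Exponential Stabilization of Spin-½ Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ spin-½ systems on a periodic $d$-dimensional lattice with nearest-neighbor XXZ coupling $J$. Each spin has its own control field and is measured continuously, with strength $M$ and efficiency $\eta>0$. We ask whether bounded feedback can drive the lattice to the fully polarized state at an almost sure exponential rate that does not degrade with $N$. For $d\le2$, a filter-based feedback achieves such an asymptotic rate at every coupling. For $d\ge3$, the optimal rate is of order $\eta M$ when $J/(\sqrt\eta M)$ is small enough, and of order $\eta M/N$ when this ratio is large enough, even with perfect detectors. When the ratio is small enough, in any dimension, we also construct a controller that uses one counter per spin and no quantum filter, and prepares the target in time $O(\log N)$.

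## I. Introduction

The state of a continuously observed quantum system obeys a stochastic master equation [1]. Feedback laws that steer it to a chosen eigenstate of the measurement operator were found in [2], [3]. Liang, Amini and Mason [4] proved exponential convergence for one spin-½, with a rate of order $\eta M$, and proposed to treat larger systems and to optimize the feedback. Exponential stabilization is now known for angular momentum systems [5], general non-demolition measurements [6], [8] and GHZ states [7]. Open-loop rates are studied in [9].

To be useful for a large register, such a rate must survive when many spins interact. The results above treat a system of fixed size whose free Hamiltonian commutes with the measurement operators, and scalability is among the open problems of the review [10]. Mean-field models are stabilized in [11]. Size-dependent rates are computed in [12] for a specific class of protocols based on projective measurements. To our knowledge, the size dependence of the best rate over all feedback laws has not been determined for a lattice with exchange interactions.

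The difficulty is that a wrongly oriented spin, which we call an excitation, moves. Each detector sees it only briefly, and its trace may be lost in the noise. For a classical walker this inference problem is a directed polymer problem [13], [14]. For one uncontrolled quantum particle, a localization transition was studied numerically and by renormalization in [15]. Here there are arbitrarily many interacting excitations, and the controller may use the entire record.

We make three contributions.

1. For $d\ge3$ and strong coupling, the optimal rate is of order $\eta M/N$.
2. For $d\le2$, the optimal rate is bounded below uniformly in $N$, at every coupling.
3. For weak coupling and any $d$, a local controller achieves the optimal order $\eta M$, with an error bound valid at all times.

The second-moment and fractional-moment methods that we use come from the theory of classical polymers [16]–[18]. Our bound for arbitrary controls follows the idea that Lyapunov exponents are stable under exponentially small perturbations [19].

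Section II gives the model and the main theorem. Section III estimates the rate of state reduction without control. Section IV compares it with the optimal feedback rate and constructs the local controller.

## II. Preliminaries

### A. System description

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $L\ge3$ and $N=L^d$. The spin at $x$ has Pauli matrices $\sigma^1_x,\sigma^2_x,\sigma^3_x$, ladder operators $\sigma_x^\pm$, and occupation $n_x=(\mathbb 1+\sigma_x^3)/2$. For $J\ge0$ and real $\omega,\Delta$, set

$$H=\omega\sum_xn_x+J\sum_{\{x,y\}:\,x\sim y}\big(\sigma_x^+\sigma_y^-+\sigma_x^-\sigma_y^++\Delta\,n_xn_y\big),$$

$$\mathcal L\rho=-\mathrm i[H,\rho]+\frac M4\sum_x(\sigma_x^3\rho\sigma_x^3-\rho).$$

Here $M>0$. For $\eta\in(0,1]$, define

$$\kappa=\eta M,\qquad g=\frac{J^2}{\eta M^2}.$$

We write $\langle A\rangle=\mathrm{Tr}(A\rho)$, $p_x=\langle n_x\rangle$ and $|p|^2=\sum_xp_x^2$. Each spin is measured and controlled as in [4]. With $H_u=\frac12\sum_xu_x\sigma_x^2$, the state and the records satisfy

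$$\begin{aligned}d\rho&=(\mathcal L\rho-\mathrm i[H_u,\rho])\,dt+\sqrt\kappa\sum_x(\{n_x,\rho\}-2p_x\rho)\,dW_x,\\ dY_x&=2\sqrt\kappa\,p_x\,dt+dW_x,\end{aligned}\tag{1}$$

where the $W_x$ are independent Wiener processes. A control is *admissible* if it is progressively measurable and bounded. The bound may depend on $N$.

We also use the linear equation

$$dR=(\mathcal LR-\mathrm i[H_u,R])\,dt+\sqrt\kappa\sum_x\{n_x,R\}\,dY_x.\tag{2}$$

Its propagator $\Phi_{t,s}$ is invertible and completely positive, and $\rho_t=\Phi_{t,s}\rho_s/\mathrm{Tr}\,\Phi_{t,s}\rho_s$; see [3], [20]. Let $\Psi_{t,s}$ be the propagator with the same $Y$ and with $H_u$ deleted. It commutes with $R\mapsto P_kRP_k$, where $P_k$ projects on the states with $k$ excitations.

Suppose that $A$ acts on a set $S$ of spins, conserves the number of excitations, and annihilates the state without excitations. Then $A$ is supported on the subspace where $S$ is occupied, so in every state

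$$|\langle A\rangle|\le\|A\|\sum_{y\in S}p_y.\tag{3}$$

### B. Stochastic stability and main result

The target is $\bar\rho=P_0$. With $F=\mathrm{Tr}(\rho\bar\rho)$, the Bures distance to the target is $d_B(\rho)=(2-2\sqrt F)^{1/2}$. It satisfies

$$1-F\le d_B^2\le2(1-F)\le2\sum_xp_x,\qquad\|\rho-\bar\rho\|_1\le2d_B.$$

**Definition 2.1.** The *optimal rate* $\Gamma$ is the supremum of the numbers $\lambda$ such that, for every $\rho_0$, some admissible control gives
$$\limsup_{t\to\infty}\frac1t\log d_B(\rho_t)\le-\lambda\quad\text{a.s.}$$

Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $\Delta$, and may change from line to line.

**Theorem 2.2.** There are $g_0,g_1>0$, depending only on $d$ and $\Delta$, such that the following holds.

(i) If $g\le g_0$, then $c\kappa\le\Gamma\le2\kappa$. Moreover, the local controller of Section IV-B satisfies $|u_x|\le C(M+|\omega|)$ and
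$$\mathbb E\,d_B(\rho_t)^2\le CNe^{-c\kappa t}\quad\text{for all }\rho_0\text{ and }t\ge0.$$

(ii) If $g\ge g_1$, then
$$\frac\kappa N\le\Gamma\le C\kappa\Big(\frac1N+\varepsilon_d(g)\Big),\qquad\varepsilon_d(g)=\begin{cases}1/g,&d=1,\\e^{-cg},&d=2,\\0,&d\ge3.\end{cases}$$

(iii) If $d\le2$, then $\inf_L\Gamma>0$ for every fixed $J,M,\eta,\omega,\Delta$.

Thus a size-independent rate is available at every coupling if and only if $d\le2$. By Lemma A.1 of the appendix, the upper bound in (ii) also limits the rate of convergence in mean, up to a factor 2.

## III. Quantum State Reduction

In this section $u=0$ and $Y$ is a standard Wiener process, which is the law of the record in the target state. For a nonzero solution $R\ge0$ of (2), we compute $\langle\cdot\rangle$ and $p$ in the state $R/\mathrm{Tr}R$. Then $\mathrm{Tr}R$ is a positive martingale, and

$$d\log\mathrm{Tr}R=2\sqrt\kappa\,p\cdot dY-2\kappa|p|^2dt.\tag{4}$$

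Fix $k\ge1$ and put $Z_{t,s}=\mathrm{Tr}\,\Psi_{t,s}P_k$. Since $\Psi_{s,0}P_k\le Z_{s,0}P_k$,

$$Z_{t,0}\le Z_{t,s}Z_{s,0}.\tag{5}$$

By Kingman's theorem and (4), for fixed $s$ the quantity $t^{-1}\log Z_{t,s}$ converges a.s. and in mean to a constant $-\gamma_k$. We call $\gamma=\min_{k\ge1}\gamma_k$ the *reduction rate*. As $\sum_xp_x=k$, equation (4) gives

$$2\kappa/N\le\gamma\le\gamma_1\le2\kappa.\tag{6}$$

### A. Slow reduction at strong coupling

**Theorem 3.1.** If $g\ge g_1$, with $g_1$ large enough, then $\gamma_1\le C\kappa(1/N+\varepsilon_d(g))$.

*Proof.* By (6), we may assume that $L$ exceeds an absolute constant. Identify the one-excitation space with $\ell^2(\Lambda)$. There $H$ is $\omega$ plus $J$ times the adjacency matrix, and
$$\mathcal LR=-\mathrm i[H,R]-M(R-\mathrm{diag}R).$$

Let $R_0\ge0$ have trace one, and let $r(t)$ be the diagonal of $R_t$. For random vectors $f(t)$, put $\|f\|_T^2=\int_0^T\mathbb E\|f(t)\|_2^2\,dt$. The first four steps bound $\|r\|_T$, which is finite because (2) is linear.

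**Step 1: A renewal equation.** Let $U_t=e^{-\mathrm itH}$ and $\Pi_t(y,x)=|U_t(y,x)|^2$. Duhamel's formula gives $r=r^0+v+\zeta$, where

$$\begin{aligned}r^0_y(t)&=e^{-Mt}(U_tR_0U_t^*)_{yy},\qquad v(t)=M\int_0^te^{-M(t-s)}\Pi_{t-s}r(s)\,ds,\\ \zeta_y(t)&=2\sqrt\kappa\sum_x\int_0^te^{-M(t-s)}\,\mathrm{Re}\big[U_{t-s}(y,x)\overline{(U_{t-s}R_s)_{yx}}\big]dY_x(s).\end{aligned}$$

Positivity gives $|(UR)_{yx}|^2\le(URU^*)_{yy}R_{xx}$. Duhamel's formula, restarted at time $s$, gives
$$e^{-M(t-s)}(U_{t-s}R_sU_{t-s}^*)_{yy}\le\mathbb E[r_y(t)\mid\mathcal F_s].$$
Itô's isometry therefore yields $\mathbb E\|\zeta(t)\|_2^2\le4\eta\,\mathbb E[v(t)\cdot r(t)]$. Hence $\|\zeta\|_T\le\frac12\|r\|_T+2\|v\|_T$, and

$$\|r\|_T\le2\|r^0\|_T+6\|v\|_T,\qquad\kappa\|r^0\|_T^2\le\tfrac12.\tag{7}$$

**Step 2: High frequencies.** For a lattice frequency $\xi\in(-\pi,\pi]^d$, let $E_\xi$ be multiplication by $e^{\mathrm i\xi\cdot x}$. Then $U_t^*E_\xi U_t=E_\xi K_t$, where $K_t$ is the convolution with symbol

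$$\vartheta\longmapsto\prod_{i=1}^d\exp\big(-4\mathrm iJt\sin(\xi_i/2)\sin(\vartheta_i+\xi_i/2)\big).\tag{8}$$

The Fourier multiplier $\hat\Pi_t(\xi)$ is the average of (8) over the lattice frequencies $\vartheta$. Set
$$b=\frac{4J}M\max_i|\sin(\xi_i/2)|,\qquad m(\xi)=M\int_0^\infty e^{-Mt}|\hat\Pi_t(\xi)|\,dt.$$
Keep only a coordinate $i$ attaining the maximum, and put $s_l=\sin(2\pi l/L+\xi_i/2)$. Cauchy–Schwarz gives

$$m(\xi)^2\le\frac1{L^2}\sum_{l,l'}\frac1{1+b^2(s_l-s_{l'})^2}\le1-\frac{b^2}{1+4b^2}.\tag{9}$$

The second inequality holds because $(s_l-s_{l'})^2$ is at most 4 and has mean 1.

The proportion of pairs with $|s_l-s_{l'}|\le b^{-1/2}$ is at most $Cb^{-1/4}+2/L$. So there is an absolute constant $b_0$ such that $m(\xi)\le1/12$ for $b>b_0$ and $L$ large. Let $r^<$ be the projection of $r$ on the frequencies with $b\le b_0$. Young's inequality gives $\|v\|_T\le\|r^<\|_T+\|r\|_T/12$. By (7),

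$$\kappa\|r\|_T^2\le16+288\,\kappa\|r^<\|_T^2.\tag{10}$$

**Step 3: Low frequencies.** Put $\|A\|_*=\sum_z\max_x|A_{x,x+z}|$. Since $|R_{xy}|\le\sqrt{r_xr_y}$,
$$|\mathrm{Tr}AR_0|\le\|A\|_*,\qquad\sum_x|\{A,R\}_{xx}|^2\le4\|A\|_*^2\|r\|_2^2.$$
With $A_t=e^{t\mathcal L^*}E_\xi$, the Fourier coefficient of $r(t)$ is
$$\mathrm{Tr}(E_\xi R_t)=\mathrm{Tr}(A_tR_0)+\sqrt\kappa\sum_x\int_0^t\{A_{t-s},R_s\}_{xx}\,dY_x(s).$$
Itô's isometry and Parseval's identity now give

$$\kappa\|r^<\|_T^2\le\Sigma\,(1+4\kappa\|r\|_T^2),\qquad\Sigma=\frac\kappa N\sum_{\xi:\,b\le b_0}\int_0^T\|A_t\|_*^2\,dt.\tag{11}$$

By translation covariance, $\mathrm{diag}A_t=\alpha(t)E_\xi$ for a scalar $\alpha(t)$, and
$$A_t=e^{-Mt}E_\xi K_t+M\int_0^te^{-M(t-s)}\alpha(s)E_\xi K_{t-s}\,ds.$$
Taking diagonals shows that $|\alpha|\le1$ and, for $\xi\ne0$, that $\int_0^\infty|\alpha|\le1/(M(1-m(\xi)))$.

If $|f|\le1$ on the circle, its Fourier coefficients have $\ell^1$ norm at most $1+2\|f'\|_\infty$. Periodization does not increase this norm. Applying this to each factor of (8), we get $\|E_\xi K_t\|_*\le(1+2b_0Mt)^d$ for $b\le b_0$. Young's inequality and (9) then yield
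$$\int_0^T\|A_t\|_*^2\,dt\le C\min\Big(T,\frac1{M(1-m(\xi))}\Big)\le C\min\Big(T,\frac M{J^2|\xi|^2}\Big).$$

**Step 4: Choice of $T$.** Write $T=s/\kappa$. Comparing the sum over $\xi\ne0$ with an integral,
$$\Sigma\le\frac{Cs}N+C\begin{cases}\sqrt{s/g},&d=1,\\g^{-1}\log(2+sg),&d=2,\\g^{-1},&d\ge3.\end{cases}$$
Take $s=c/(1/N+\varepsilon_d(g))$, with this constant and the one in $\varepsilon_2$ small, and take $g_1$ large. Then $288\Sigma\le1/8$, and (10)–(11) give $\kappa\|r\|_T^2\le33$. Thus $Z_t=\mathrm{Tr}R_t$ satisfies, for every $R_0$,
$$\mathbb EZ_T^2=1+4\kappa\|r\|_T^2\le133=:K_0.$$

**Step 5: From the second moment to the logarithm.** Let $a$ be the supremum over $R_0$ of $\mathbb E\int_0^T4\kappa|p|^2dt$. It is finite. Let $\tau$ be the first time at which $Z=1/2$. The part of the integral before $\tau$ has mean at most $4\,\mathbb EZ_T^2\le4K_0$. Optional stopping gives
$$\tfrac12=\mathbb E[(Z_T-\tfrac12)\mathbf 1_{\tau>T}]\le\sqrt{K_0\,\mathbb P(\tau>T)}.$$
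By the strong Markov property, $a\le4K_0+(1-\frac1{4K_0})a$, so $a\le16K_0^2$. Applying (4) on consecutive intervals of length $T$, we obtain $\gamma_1\le8K_0^2/T$. ∎

### B. Uniform reduction in dimensions one and two

A lower bound on $\gamma$ must cover every number of excitations. We first show that a stationary state cannot hold excitations close to each other.

Let $\mathcal A$ be the algebra of operators that act on finitely many spins of $\mathbb Z^d$, conserve the number of excitations, and annihilate the state without excitations. Write $A_x$ for the translate of $A$ by $x$. Note that $\mathcal L^*\mathcal A\subset\mathcal A$. The next proof adapts the entropy argument of [21].

**Lemma 3.2.** Assume $J>0$. Let $\mu$ be a positive, translation-invariant linear functional on $\mathcal A$, with $\mu(n_0)=1$ and $\mu\circ\mathcal L^*=0$. Then $\mu(n_0n_y)$ has the same value for all $y\ne0$.

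*Proof.* Let $B$ be a cube of side $\ell$, and $B'$ the concentric cube of half that side. Let $\mathcal L_B$ contain the terms of $\mathcal L$ inside $B$. On operators supported in $B$, we have $\mu=\mathrm{Tr}(\nu_0\,\cdot)$ for a number-conserving matrix $\nu_0\ge0$. Put $\nu_t=e^{t\mathcal L_B}\nu_0$.

For fixed $A\in\mathcal A$, large $\ell$ and $x\in B'$, stationarity gives
$$\frac d{dt}\mathrm{Tr}(\nu_tA_x)=\mu\big((\mathcal L_B^*-\mathcal L^*)e^{t\mathcal L_B^*}A_x\big).$$
Only commutators with the bonds leaving $B$ appear on the right. The Lieb–Robinson bound for finite-range Lindblad generators [22] states that the commutator of $e^{t\mathcal L_B^*}A_x$ with a one-spin operator of norm one at distance $D$ has norm at most $Ce^{Ct-cD}$. Its constants depend on $A$ and the model parameters, but not on $B$. Also, as in (3), $|\mu(A')|\le\|A'\|\,|S|$ when $A'$ acts on $S$. Therefore

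$$\mathrm{Tr}(\nu_tA_x)\to\mu(A)\quad\text{as }\ell\to\infty,\text{ uniformly in }x\in B',\ t\le\sqrt\ell.\tag{12}$$

Put $\nu^x=\sigma_x^3\nu\sigma_x^3$. By Klein's inequality, the entropy $-\mathrm{Tr}\,\nu_t\log\nu_t$ has derivative
$$\frac M4\sum_{x\in B}\mathrm{Tr}\,\nu_t(\log\nu_t-\log\nu_t^x)\ge\frac M4\sum_{x\in B}\big\|\sqrt{\nu_t}-\sqrt{\nu_t^x}\big\|_2^2.$$
If $\nu_0$ is singular, add $\epsilon\mathbb 1$, integrate in time, and let $\epsilon\to0$.

The block of $\nu_t$ with $k$ excitations has constant trace $t_k$ and dimension at most $|B|^k$. So the entropy can increase by at most $\sum_kt_kk\log|B|=|B|\log|B|$.

Suppose that $A$ anticommutes with $\sigma_0^3$. Then $2\,\mathrm{Tr}(\nu A_x)=\mathrm{Tr}((\nu-\nu^x)A_x)$, and Cauchy–Schwarz gives
$$2|\mathrm{Tr}(\nu A_x)|\le\big\|\sqrt\nu-\sqrt{\nu^x}\big\|_2\Big(\sqrt{\mathrm{Tr}\,\nu A_xA_x^*}+\sqrt{\mathrm{Tr}\,\nu A_x^*A_x}\Big).$$
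If $\mu(A)\ne0$, then (12), applied to $A$, $AA^*$ and $A^*A$, forces an entropy increase of order at least $|B|\sqrt\ell$. This is impossible for large $\ell$. By translation invariance, $\mu$ therefore vanishes on every off-diagonal matrix unit of the occupation basis.

Finally, take neighbors $y,z\ne0$ and $A=\mathrm i\,n_0(\sigma_y^-\sigma_z^+-\sigma_y^+\sigma_z^-)$. The diagonal part of $\mathcal L^*A$ is $2Jn_0(n_z-n_y)$. Hence $\mu(n_0n_y)=\mu(n_0n_z)$. Translation invariance also gives $\mu(n_0n_y)=\mu(n_0n_{-y})$, which joins the two half-lines when $d=1$. ∎

**Theorem 3.3.** If $d\le2$ and $J>0$, then $\inf_L\gamma>0$.

*Proof.* In this proof, constants may depend on all model parameters except $L$. Suppose that $\gamma_k\to0$ along a sequence of pairs $(L,k)$. By (6), $L\to\infty$. Put
$$\theta=\sqrt{\gamma_k/\kappa},\qquad\text{so that }\theta\to0\text{ and }\gamma_k/\theta\to0.$$
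Limits are taken along a diagonal subsequence. For each $(L,k)$, let $\mathbf E$ be expectation under a weak limit point of the time-averaged laws of $R_t/\mathrm{Tr}R_t$, where $R_t=\Psi_{t,0}P_k$.

We view fields on $\Lambda$ as periodic fields on $\mathbb Z^d$. For each of the $2d$ unit vectors $e$, put $\nabla_ef_x=f_x-f_{x-e}$, and let $|\nabla f|=\max_e|\nabla_ef|$. Let $\psi_\ell(z)$ be the probability kernel on $\mathbb Z^d$ proportional to $(1+|z|^2/\ell^2)^{-2}$. Define
$$\phi_0=\psi_1,\qquad\phi_j=\psi_{2^j}*\phi_{j-1}.$$
For $\ell=2^j$, both $\phi=\psi_\ell$ and $\phi=\phi_j$ satisfy

$$|\nabla_{e_1}\cdots\nabla_{e_m}\phi|\le C\ell^{-m}\phi\quad(m\le3),\qquad-\sum\phi\log\phi\le d\log\ell+C,\tag{13}$$

with $C$ independent of $j$. The entropy bound follows from $\sum|z|\phi(z)\le C\ell$. Each of these kernels lies between two positive multiples of $\psi_1$, with constants depending on $j$.

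**Step 1: A fractional-moment inequality.** Let $Q_x$ be Hermitian operators lying between two positive multiples of $(\psi_1*n)_x$, uniformly in $L$. Put $q_x=\langle Q_x\rangle$.

Apply Itô's formula to $\log\sum_x(\mathrm{Tr}\,Q_xR_t)^{1-\theta}$, and discard the nonpositive second-order term of the logarithm. For fixed $L$, this process differs from $(1-\theta)\log\mathrm{Tr}R_t$ by a bounded amount. Averaging over time gives

$$\mathbf E\sum_x\frac{q_x^{-\theta}}{\sum_yq_y^{1-\theta}}\Big(\langle\mathcal L^*Q_x\rangle-\frac{\kappa\theta}{2q_x}\sum_z\langle\{n_z,Q_x\}\rangle^2\Big)\ge-\gamma_k.\tag{14}$$

Let $w_x$ be the weight $q_x^{-\theta}/\sum_yq_y^{1-\theta}$ for $Q=\psi_1*n$, and write $[f]=\mathbf E\sum_xw_xf_x$. For any other fixed $Q$, the weight is $(1+o(1))w_x$, uniformly in $x$ and in the state.

The ratio $w_{x+z}/w_x$ and its inverse are at most $(2+2|z|^2)^{2\theta}$. So, for a fixed kernel $\chi\ge0$ with finite first moment,

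$$[\chi*f]=\Big(\sum\chi+o(1)\Big)[f]\quad\text{uniformly in }f\ge0.\tag{15}$$

In particular $[p]\to1$, because $[\psi_1*p]=1$.

**Step 2: Close pairs of excitations are negligible.** Define $\mu(A)=\lim[\langle A_x\rangle]$ on $\mathcal A$. By (3) and the bound on $w_{x+z}/w_x$, this functional is finite and translation invariant. It is positive, and $\mu(n_0)=1$.

For Hermitian $A\in\mathcal A$ and small fixed $\epsilon>0$, use (14) with $Q_x=(\psi_1*n)_x\pm\epsilon A_x$ and drop the nonpositive term. The field $\mathcal L^*n$ is a sum of differences $\nabla_e$ of local currents, so its contribution tends to zero. Thus $\pm\mu(\mathcal L^*A)\ge0$. Lemma 3.2 gives $\mu(n_0n_y)=\beta\in[0,1]$ for all $y\ne0$.

Next use (14) with $Q=\psi_\ell*n$. The smoothed currents are bounded by $Cq$, and $|\nabla q^{-\theta}|\le C\theta q^{-\theta}/\ell$. Sum by parts, divide by $\theta$, and keep only the term $z=x$. This gives
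$$\limsup\big[\langle n_xQ_x\rangle^2/q_x\big]\le C/\ell.$$
On the other hand, $\liminf[\langle n_xQ_x\rangle]\ge\beta$ and $[q]\to1$. Cauchy–Schwarz gives $\beta^2\le C/\ell$ for every $\ell=2^j$. Hence

$$\mu(n_0n_y)=0\quad\text{for all }y\ne0.\tag{16}$$

**Step 3: Diffusive transport.** Call $A\in\mathcal A$ a *pair term* if it vanishes on the one-excitation space. Then $|\langle A\rangle|\le\|A\|\sum_{y\ne z}\langle n_yn_z\rangle$, where the sum runs over the support of $A$. By (16), $[|\langle A_x\rangle|]\to0$.

Let $G_x^v=\sigma_{x+v}^+\sigma_x^-$, so that $G^0=n$. A computation in the one-excitation space gives
$$\mathcal L^*G^v=-M\mathbf 1_{v\ne0}G^v+\mathrm iJ\sum_e\nabla_eG^{v+e}+\text{a pair term},$$
with no pair term when $v=0$. Define the Hermitian field
$$\tilde n=n+\frac{\mathrm iJ}M\sum_e\nabla_eG^e-\frac{J^2}{M^2}\sum_{e+e'\ne0}\nabla_e\nabla_{e'}G^{e+e'}.$$
Substitution gives
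$$\mathcal L^*\tilde n=\sum_e\nabla_e\Big(-\frac{J^2}M\nabla_{-e}n+\sum_{e',e''}\nabla_{e'}\nabla_{e''}A^{e,e',e''}+A^e\Big),$$
where the operators $A^{e,e',e''}$ belong to $\mathcal A$ and the $A^e$ are pair terms.

Fix a large $j$ and put $\ell=2^j$, $Q=\phi_j*\tilde n$ and $\bar q=\phi_j*p$. Moving differences onto the kernel and using (3) and (13), we find
$$|q-\bar q|+|\nabla\bar q|\le C\bar q/\ell,\qquad|\nabla(q-\bar q)|\le C\bar q/\ell^2.$$
In particular, $Q$ is allowed in (14). Moreover $\langle\mathcal L^*Q\rangle=\sum_e\nabla_e\mathcal I^e$, where
$$|\mathcal I^e|\le C(|\nabla\bar q|+\bar q/\ell^2)+\phi_j*|\langle A^e\rangle|.$$
The last term is negligible by (15). Summing by parts in (14) and dividing by $\theta$, we obtain

$$\limsup\Big[\frac1{\bar q_x}\sum_z\langle\{n_z,Q_x\}\rangle^2\Big]\le C\limsup\Big[\frac{|\nabla\bar q|^2}{\bar q}\Big]+\frac C{\ell^3}.\tag{17}$$

Let $\varphi$ be the periodization of $\phi_j$. The difference $Q_x-(\phi_j*n)_x$ is a sum of local operators near sites $y$, with coefficients at most $C\varphi(x-y)/\ell$. Those not acting on $z$ commute with $n_z$. By (3), applied to $n_z\rho n_z$, they contribute at most $C\ell^{-1}\langle n_z(\phi_j*n)_x\rangle$ in absolute value to $\langle\{n_z,Q_x\}\rangle$. For the others we use (3) directly. For large $\ell$, this gives
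$$\langle\{n_z,Q_x\}\rangle\ge\varphi(x-z)\Big(p_z-\frac C\ell\sum_{|y-z|\le C}p_y\Big).$$
Take $\ell^2$ norms in $z$ and use that $\varphi$ has bounded ratios at neighboring sites. For large $\ell$,

$$\sum_z\langle\{n_z,Q_x\}\rangle^2\ge\tfrac14(\phi_j^2*p^2)_x.\tag{18}$$

**Step 4: An entropy recursion across scales.** For $f\ge0$, define the nonnegative field
$$\mathrm{Ent}_\phi f=\phi*(f\log f)-(\phi*f)\log(\phi*f).$$
Put $a_j=\lim[\mathrm{Ent}_{\phi_j}p]$. This is finite, because $\mathrm{Ent}_\phi p\le(-\phi\log\phi)*p$.

Apply Jensen's inequality with the weights $w_x\phi_j(z)p_{x-z}$, whose total expected mass tends to one. By (15) and (13),

$$\liminf\Big[\frac{\phi_j^2*p^2}{\bar q}\Big]\ge\exp\Big(a_j+\sum\phi_j\log\phi_j\Big)\ge c\,\ell^{-d}e^{a_j}.\tag{19}$$

Now write $\bar q=\psi_\ell*f$ with $f=\phi_{j-1}*p$. Since $\sum\nabla_e\psi_\ell=0$, the bound (13) and Pinsker's inequality give
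$$|\nabla\bar q|_x\le\frac C\ell\sum_z\psi_\ell(z)|f_{x-z}-\bar q_x|\le\frac C\ell\sqrt{\bar q_x\,(\mathrm{Ent}_{\psi_\ell}f)_x}.$$
The identity $\mathrm{Ent}_{\phi_j}p=\psi_\ell*\mathrm{Ent}_{\phi_{j-1}}p+\mathrm{Ent}_{\psi_\ell}f$ and (15) then give

$$\limsup\big[|\nabla\bar q|^2/\bar q\big]\le C\ell^{-2}(a_j-a_{j-1}).\tag{20}$$

Combining (17)–(20), with constants independent of $j$,
$$a_j-a_{j-1}\ge c\,\ell^{2-d}e^{a_j}-C/\ell.$$
For $d\le2$ and all large $j$, it follows that $a_j-a_{j-1}\ge ce^{a_j}$. This forces $a_j\to\infty$. It also gives $a_j\ge ce^{a_j}$, which keeps $a_j$ bounded. This contradiction proves the theorem. ∎

## IV. Exponential Stabilization by Feedback

### A. The optimal almost sure rate

We now return to the physical law (1). The next theorem shows that $\gamma/2\le\Gamma\le\gamma$.

**Theorem 4.1.**

(a) For every $U>0$, there is a switching state feedback, with all $u_x$ equal to a common value in $\{0,U\}$, such that for every $\rho_0$,
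$$\limsup_{t\to\infty}\tfrac1t\log d_B(\rho_t)\le-\gamma/2\quad\text{a.s.}$$

(b) For every positive definite $\rho_0$ and every admissible control,
$$\limsup_{t\to\infty}\tfrac1t\log d_B(\rho_t)\ge-\gamma\quad\text{a.s.}$$

*Proof of (a).* We use the switching idea of [3]. First we show that applying $u_x=U$ for one unit of time gives $\mathbb EF\ge2\delta$, for some $\delta>0$ independent of the initial state.

Otherwise, by compactness and linearity, $\mathbb EF=0$ for some pure initial state $\psi$. Let $H'=H+H_u$ and $S_x(t)=e^{\mathrm itH'}\sigma_x^3e^{-\mathrm itH'}$. Expand the mean evolution in the jumps $\sigma_x^3$. All terms are nonnegative, so
$$\bar\rho\,e^{-\mathrm iH'}S_{x_m}(t_m)\cdots S_{x_1}(t_1)\psi=0$$
for all ordered times in $[0,1]$, and by analyticity for all times. The algebra generated by the $S_x(t)$ contains $\sigma_x^3$ and $[H',\sigma_x^3]$. Averaging the latter over conjugations by the $\sigma_y^3$, $y\ne x$, leaves $\mathrm iU\sigma_x^1$. So this is the full matrix algebra, a contradiction.

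The feedback applies this pulse, sets $u=0$ until $F\le\delta$, and repeats. While $u=0$, the fidelity is a bounded martingale, with $dF=-2\sqrt\kappa F\,p\cdot dW$. By optional stopping, each waiting period is infinite with conditional probability at least $\delta$. So there is a.s. a last pulse. After it $F>\delta$, and finiteness of the quadratic variation of $F$ gives $\int_0^\infty|p|^2dt<\infty$.

For an integer $j$ after the last pulse, $\Psi_{t,j}$ preserves the target component. Hence
$$1-F_t\le\delta^{-1}\sum_{k\ge1}\mathrm{Tr}\,\Psi_{t,j}P_k.$$
By Lemma A.2, the right side is $e^{-\gamma t+o(t)}$ a.s. Since $d_B^2\le2(1-F)$, this proves (a).

*Proof of (b).* Fix $\delta>0$ and $\lambda>\gamma+3\delta$. Let $\Omega_\lambda$ be the event that $d_B(\rho_t)\le e^{-\lambda t}$ for all large $t$. It suffices to prove $\mathbb P(\Omega_\lambda)=0$. Here constants may depend on all parameters, and in pathwise estimates they may be random.

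**Step 1: The control rotates the spins very little.** Near $\bar\rho$, the angle $\alpha_x=\arctan(\langle\sigma_x^1\rangle/\langle\sigma_x^3\rangle)$ satisfies
$$d\alpha_x=u_x\,dt+f_x(\rho)\,dt+h_x(\rho)\cdot dW.$$
The functions $\alpha_x,f_x,h_x$ are smooth there. They vanish at $\bar\rho$, which is an equilibrium for $u=0$, so they are $O(d_B)$.

Truncate $h_x$ by the indicator of $d_B(\rho_t)\le e^{-\lambda t}$. For large integers $i$, the supremum over $[i,i+1]$ of its stochastic integral from time $i$ has second moment $O(e^{-2\lambda i})$. The Borel–Cantelli lemma shows that, a.s. on $\Omega_\lambda$ and for large $i$,

$$\max_x\sup_{i\le t\le i+1}\Big|\int_i^tu_x\,ds\Big|<e^{-(\lambda-\delta)i}.\tag{21}$$

**Step 2: Bounds on the propagators.** On $[i,i+1]$, switch off the control in (2) as soon as one of the integrals reaches the bound in (21). Let $V_t=\exp(-\mathrm i\int_i^tH_u\,ds)$ for this stopped control. Then $V_t^*R_tV_t$ solves the uncontrolled equation with $H$ and $n_x$ replaced by $V_t^*HV_t$ and $V_t^*n_xV_t$.

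These coefficients differ from the original ones by $O(e^{-(\lambda-\delta)i})$, and $Y$ has bounded drift. By Gronwall's lemma, the stopped propagator differs from $\Psi_{i+1,i}$ by the same order in $L^2$. Using Borel–Cantelli and (21), we get, a.s. on $\Omega_\lambda$ and for large $i$,

$$\|\Phi_{i+1,i}-\Psi_{i+1,i}\|\le e^{-(\lambda-2\delta)i}.\tag{22}$$

On $\Omega_\lambda$ we have $\int_0^\infty|p|^2dt<\infty$. Hence
$$\Xi_t:=\mathrm{Tr}\,\Phi_{t,0}\rho_0=\exp\Big(2\sqrt\kappa\int_0^tp\cdot dW+2\kappa\int_0^t|p|^2ds\Big)$$
has a positive finite limit there. By Itô's formula, $(\Xi_j/\Xi_t)\,\mathrm{Tr}\,\Phi_{t,j}\mathbb 1$ is a nonnegative local martingale for $t\ge j$, starting at $2^N$. Markov's inequality, a union bound over $j$ and Borel–Cantelli give

$$\mathrm{Tr}\,\Phi_{i,j}\mathbb 1\le Ci^3\quad\text{for all }1\le j\le i,\quad\text{a.s. on }\Omega_\lambda.\tag{23}$$

**Step 3: Excitations survive.** Choose $k$ with $\gamma_k=\gamma$. We use the following result of Karlsson and Margulis [23, Prop. 4.2]. Let $a(m,y)$ be an integrable subadditive cocycle over an ergodic map $S$, with $a(0,y)=0$ and finite growth rate $A$. For almost every $y$, there are $i_0$ and infinitely many $m$ such that
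$$a(m,y)-a(m-i,S^iy)\ge(A-\delta)i\quad\text{for }i_0\le i\le m.$$

By (5), this applies to $\log Z_{m,0}$ under Wiener measure. Under that measure, the positive martingale $Z_{i,0}$ is also a.s. bounded. Lemma A.2 transfers both facts to $\Omega_\lambda$. Thus $Z^*=\sup_iZ_{i,0}<\infty$ and, for infinitely many $m$,

$$Z_{m,0}\ge e^{-(\gamma+\delta)m},\qquad Z_{m,i}\le2^Ne^{(\gamma+\delta)i}Z_{m,0}\quad(i_0\le i\le m).\tag{24}$$

Apply the identity
$$\Phi_{m,j}=\Psi_{m,j}+\sum_{i=j}^{m-1}\Psi_{m,i+1}(\Phi_{i+1,i}-\Psi_{i+1,i})\Phi_{i,j}$$
to $\mathbb 1$, and take the trace against $P_k$. For Hermitian $A$, positivity gives $|\mathrm{Tr}(P_k\Psi_{m,i}A)|\le\|A\|Z_{m,i}$. From (5) and (22)–(24), for large $j$ and the above $m>j$,
$$\mathrm{Tr}(P_k\Phi_{m,j}\mathbb 1)\ge Z_{m,0}\Big(\frac1{Z^*}-C\sum_{i\ge j}i^3e^{-(\lambda-\gamma-3\delta)i}\Big),$$
with $C$ independent of $j$ and $m$. Fix $j$ so large that the bracket is positive.

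The map $\Phi_{j,0}$ is invertible and preserves the positive cone, so it preserves the interior of the cone. Thus $\rho_j\ge c\mathbb 1$. For infinitely many $m$,
$$d_B(\rho_m)^2\ge\mathrm{Tr}(P_k\rho_m)\ge c\,\frac{\Xi_j}{\Xi_m}\mathrm{Tr}(P_k\Phi_{m,j}\mathbb 1)\ge c'e^{-(\gamma+\delta)m}.$$
This contradicts the definition of $\Omega_\lambda$. ∎

### B. Local controller design

The feedback of Theorem 4.1(a) needs a $2^N\times2^N$ filter, and we have no useful bound on its transient. At weak coupling, both drawbacks can be removed.

Fix a small $\epsilon>0$, depending only on $d$ and $\Delta$, and set
$$T=\frac2\kappa\log\frac1\epsilon,\qquad\tau=\frac\epsilon{M+|\omega|}.$$
Each site stores an integer $c_x\ge0$, initially zero. As in a cumulative-sum test [24], it records the confidence that the spin is correct. The controller repeats the following round.

1. Set $u=0$ for a time $T$. Put $b_x=1$ if $Y_x$ has increased by more than $\sqrt\kappa\,T$, and $b_x=0$ otherwise.
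2. For a time $\tau$, apply $u_x=\pi/\tau$ on $S=\{x:b_x=1,\ c_x=0\}$, and $u_x=0$ elsewhere.
3. Replace each counter by
$$c_x'=\max\Big\{0,\ \min\big\{c_x+1-2b_x,\ 1+\min_{y\sim x}c_y\big\}\Big\}.$$

**Theorem 4.2.** If $\epsilon$ and then $g_0$ are small enough, and $g\le g_0$, this controller gives $\mathbb E\sum_xp_x(t)\le CNe^{-c\kappa t}$ for every $\rho_0$ and $t\ge0$.

*Proof.* Neighboring counters always differ by at most 2. Indeed, if this holds before an update and $x\sim y$, then $c_x'\le c_y+1$ and $c_y'\ge c_y-1$.

Put $a=4(2d+1)$ and $w_x=a^{c_x}$, and define
$$V_1=\sum_xw_xp_x,\qquad V_2=\sum_xw_x^{-1},\qquad V=V_1+\frac{V_2}{8a}.$$
This is a version, affine in the state, of the Lyapunov function $\sqrt{p_x}$ of [4], since $\inf_{w>0}(wp+1/w)=2\sqrt p$. We show that each round halves $V$ in mean.

Condition on the past and let the round start at time 0. Choose $g_0$ so that $J/M\le\epsilon$ and $J^2T/M\le\epsilon$. This is possible because $J/M\le\sqrt g$ and $J^2T/M=2g\log(1/\epsilon)$.

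**Step 1: The measurement window.** For Borel $f:\mathbb R\to[0,1]$, let $f_t^m(y)$ be the mean of $f$ under the normal law with mean $y+m\sqrt\kappa\,t$ and variance $t$. Suppose that $\{n_x,A\}=mA$ and $\mathcal L^*A=\mathrm i[H,A]-\nu A$. Itô's formula for $e^{-\nu(t-s)}f^m_{t-s}(Y_x(s))\langle A\rangle_s$ gives

$$\begin{aligned}\mathbb E[f(Y_x(t))\langle A\rangle_t]={}&e^{-\nu t}f_t^m(0)\langle A\rangle_0\\&+\int_0^te^{-\nu(t-s)}\,\mathbb E\big[f_{t-s}^m(Y_x(s))\langle\mathrm i[H,A]\rangle_s\big]ds.\end{aligned}\tag{25}$$

This holds first for smooth $f$, and then for Borel $f$ by a monotone class argument.

It applies to $A=n_x$ with $(m,\nu)=(2,0)$, to $A=\mathbb 1-n_x$ with $(0,0)$, and to the current $I_x=\mathrm i[H,n_x]$ with $(1,M)$. Let $\hat p_x=\sum_{|y-x|\le2}p_y$. Since $I_x$ commutes with $\sum_yn_y$, inequality (3) gives
$$|\langle I_x\rangle|\le CJ\hat p_x,\qquad|\langle[H,I_x]\rangle|\le CJ^2\hat p_x.$$
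Use (25) for $n_x$ or $\mathbb 1-n_x$, and again for $I_x$ inside the integral. For $t\le T$,

$$\begin{aligned}\big|\mathbb E[f(Y_x(t))p_x(t)]-f_t^2(0)p_x(0)\big|&\le e_x,\\ \big|\mathbb E[f(Y_x(t))(1-p_x(t))]-f_t^0(0)(1-p_x(0))\big|&\le e_x,\end{aligned}\tag{26}$$

where
$$e_x=\frac{CJ}M\hat p_x(0)+\frac{CJ^2}M\int_0^T\mathbb E\hat p_x(s)\,ds.$$

Let $V_1^*=\sup_{t\le T}\sum_xw_x\mathbb Ep_x(t)$. Nearby weights have bounded ratios, so $\sum_xw_xe_x\le C\epsilon V_1^*$. Taking $f=1$ in (26) gives $V_1^*\le V_1+C\epsilon V_1^*$. Hence

$$\sum_xw_xe_x\le C\epsilon V_1.\tag{27}$$

The Gaussian tail at the threshold is at most $e^{-\kappa T/2}=\epsilon$. So (26) gives

$$\begin{gathered}\mathbb E[(1-b_x)p_x(T)]\le\epsilon p_x(0)+e_x,\qquad\mathbb E[b_x(1-p_x(T))]\le\epsilon+e_x,\\ \mathbb Ep_x(T)\le p_x(0)+e_x.\end{gathered}\tag{28}$$

**Step 2: The counters.** Primes denote values at the end of the round. The update rule gives
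$$\frac1{w_x'}\le\frac{a^{-1}+ab_x}{w_x}+\frac1a\sum_{y\sim x}\frac1{w_y}.$$
By (28), $\mathbb Eb_x\le\epsilon+p_x(0)+2e_x$. Using (27) and $w_x^{-1}\le w_x$, we obtain

$$\mathbb EV_2'\le(\tfrac14+C\epsilon)V_2+a(1+C\epsilon)V_1.\tag{29}$$

**Step 3: The pulses.** With instantaneous flips, $V_1'$ would equal
$$\tilde V_1=\sum_{x\notin S}w_x'p_x(T)+\sum_{x\in S}(1-p_x(T)),$$
because $w_x'=1$ on $S$. Outside $S$, we have $w_x'\le aw_x$ if $b_x=0$, and $w_x'\le w_x/a$ if $b_x=1$. At most $V_2$ counters vanish. Thus (27) and (28) give
$$\mathbb E\tilde V_1\le(a^{-1}+C\epsilon)V_1+\epsilon V_2.$$

Now condition on the past at time $T$. The mean Bloch vector of a spin in $S$ is rotated by $\pi$, with an error at most $C(M+|\omega|+J)\tau\le C\epsilon$. For the other spins, the bound on the current gives
$$\frac d{dt}\sum_{x\notin S}w_x'\mathbb Ep_x\le CJ\Big(\sum_{x\notin S}w_x'\mathbb Ep_x+|S|\Big).$$
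So the conditional mean of $V_1'$ is at most $(1+C\epsilon)\tilde V_1+C\epsilon|S|$. Since $|S|\le V_2$,

$$\mathbb EV_1'\le(a^{-1}+C\epsilon)V_1+C\epsilon V_2.\tag{30}$$

**Step 4: Conclusion.** As $a\ge12$, inequalities (29) and (30) give $\mathbb EV'\le(\frac14+C\epsilon)V\le V/2$ for small $\epsilon$. After $m$ rounds, $\mathbb EV\le2N\,2^{-m}$.

At the start of a round, $\sum_xp_x\le V$. During the round, only the pulses change $\mathbb E\sum_xp_x$, and they increase it by at most $\frac\pi2\mathbb E|S|\le C\,\mathbb EV$. Each round lasts at most $C/\kappa$, and the estimate follows. ∎

*Proof of Theorem 2.2.* Theorem 4.1 and (6) give $\kappa/N\le\gamma/2\le\Gamma\le\gamma\le2\kappa$. Part (i) follows from Theorem 4.2 and Lemma A.1. Part (ii) follows from Theorem 3.1. Part (iii) follows from Theorem 3.3 if $J>0$, and from (i) if $J=0$. ∎

## V. Conclusions and Future Works

For the monitored XXZ lattice, the dimension decides whether exponential stabilization always survives the passage to many spins. For $d\le2$, the optimal asymptotic rate stays bounded away from zero at every coupling. For $d\ge3$, it falls from order $\eta M$ to order $\eta M/N$ as $J$ passes the scale $\sqrt\eta M$. At weak coupling, local counters reach mean infidelity $\delta$ in time $O((\eta M)^{-1}\log(N/\delta))$.

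Three questions remain open. We have not shown that the two regimes in $d\ge3$ meet at a single critical coupling. The lower bound for $d\le2$ is not explicit and does not control the transient, so it would be useful to find a local controller at every coupling. Finally, our upper bound concerns the asymptotic rate, and it does not determine the time needed to reach a fixed fidelity at strong coupling.

## Appendix

**Lemma A.1.** If an admissible control gives $\mathbb E\,d_B(\rho_t)\le Ae^{-\beta t}$ for all $t$, then $\limsup_{t\to\infty}t^{-1}\log d_B(\rho_t)\le-\beta/2$ a.s.

*Proof.* The drift of $F$ is $-\mathrm i\,\mathrm{Tr}(\bar\rho[H_u,\rho])$, which is bounded in modulus by $Kd_B(\rho)$ for some constant $K$. Hence $1-F_t+K\int_m^td_B(\rho_s)\,ds$ is a nonnegative submartingale on $[m,m+1]$, with terminal mean $O(e^{-\beta m})$. Fix $\beta'<\beta$. Doob's inequality and Borel–Cantelli give $\sup_{[m,m+1]}(1-F)\le e^{-\beta'm}$ for all large $m$, a.s. Now use $d_B^2\le2(1-F)$. ∎

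**Lemma A.2.** Let $\mathcal E$ be a set of paths of Wiener measure one. For any admissible control, $Y\in\mathcal E$ a.s. on the event $\{\int_0^\infty|p|^2dt<\infty\}$.

*Proof.* Let $Y^{(m)}$ be $Y$ with its drift switched off when $\int_0^t|p|^2ds$ reaches $m$. By Novikov's criterion and Girsanov's theorem, $Y^{(m)}$ is a Wiener process on $[0,\infty)$ under an equivalent measure. So $Y^{(m)}\in\mathcal E$ a.s. On the stated event, $Y=Y^{(m)}$ for some integer $m$. ∎
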